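# What Validation Loss Can Certify in Depth-Limited Solving of Zero-Sum Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-limited solvers rely on value networks, which are usually judged by validation loss. Kovařík et al. observed a roughly linear relationship between this loss and exploitability. We determine how much of it survives in the worst case. The validation distribution may depend arbitrarily on the game, but not on the tested network. The solver sees only the trunk and the network, and has unlimited computation.

Let $W$ be the number of information sets at the depth limit, and $\epsilon$ the root-mean-square of the network's largest output error. On a simple family of trunks, no validation distribution and solver can guarantee exploitability below $\Omega(\sqrt W\epsilon)$ when $\epsilon\le 1/(\sqrt W\ln W)$. A loss of $O(\sqrt{\log W/W})$ already permits constant exploitability. Conversely, depth-limited CFR with Gaussian noise, suitably validated, achieves $O(K\sqrt W\epsilon)$ with probability $3/4$. Here $K$ is a regret constant of the trunk, and it is below $5$ in our lower bounds. Without the noise, no positive loss guarantees low exploitability. Finally, for networks that are exact for *some* game, $O(K\sqrt\epsilon)$ is achievable, and the square root is necessary once $W=\Omega(\epsilon^{-3})$.

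## 1. Introduction

Large imperfect-information games are often solved by searching a trunk and replacing the rest of the game by a value network [1, 2, 3]. The network receives the players' *ranges*, that is, their reach probabilities at the depth limit. It returns one value per information set. If these values are accurate on every range that the solver asks about, exploitability is linear in the error [1, 4].

What is usually measured, however, is an average error on ranges chosen in advance. Kovařík et al. [5] ask whether this number is a reliable proxy for exploitability, and how small it should be. They validate on random ranges and find a roughly linear relationship in three games. They also validate on the ranges that the solver would request from a perfect network.

Random ranges can clearly miss the ones that matter. The second kind of validation is harder to dismiss, since it uses full knowledge of the game. Could some such choice of ranges, together with a sufficiently careful solver, turn the observed relationship into a guarantee? We show that it can, but that the best slope is of order $\sqrt W$.

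### 1.1. Outline and Contributions

**Section 2** gives the background, and **Section 3** defines what it means for a loss to certify a strategy. **Section 4** contains three results.

1. We prove lower bounds against all network-independent validation distributions and all solvers that see only the trunk and the network (Theorems 1 and 2). They hold even though the loss charges the network for its worst output.
2. We match the slope on trunks with bounded $K$, by adding noise to depth-limited CFR (Theorem 3).
3. For networks that are exact for some game, we show that the best width-independent guarantee on such trunks is $\Theta(\sqrt\epsilon)$ (Theorem 4).

**Section 5** discusses related work and limitations. Proofs not given in the main text are in the appendix.

### 1.2. Novelty of the Results

Section 2 is standard, and Proposition 4.2 is a routine hidden-direction argument included for comparison. To our knowledge, Theorems 1–4 and Example 4.4 are new. The techniques we borrow are credited in Section 5.1.

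## 2. Depth-Limited Games and Value Functions

We use the model of [5]. A game is finite, two-player and zero-sum, with perfect recall and utilities in $[-1,1]$. Each player's information sets (infosets) partition all histories, and no infoset contains a history together with a proper extension of it.

A **trunk** $\mathcal T$ is a set of non-terminal histories closed under parents and public states. We regard its leaves, infosets and (positive) chance probabilities as part of it. Let $\mathcal L_p$ be the infosets of player $p$ at the leaves. We write $\mathcal L=\mathcal L_1\sqcup\mathcal L_2$ and call $W=|\mathcal L|$ the **width**.

For a trunk strategy profile $\sigma$ and an infoset $I$ of $p$, let $r^\sigma(I)$ be $p$'s own reach probability and $q^\sigma(I)$ the counterfactual reach probability. The **range** of $\sigma$ is $r^\sigma=(r^\sigma(I))_{I\in\mathcal L}$. Ranges form a polytope $\mathcal R$, and strategies are averaged so that their ranges are averaged.

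The exploitability of a player's trunk strategy is that of its least exploitable extension to the full game. We write $\mathrm{expl}(\sigma)\in[0,1]$ for the mean over the two players.

**Definition 2.1 (Value functions).** A **value function** is a Borel map $\sigma\mapsto V^\sigma\in[-1,1]^{\mathcal L}$. It is **exact** for $G$ if every $\sigma$ has an extension $\tilde\sigma$ with the following property. At each $I\in\mathcal L_p$ with $q^\sigma(I)>0$, the number $V^\sigma(I)$ is $p$'s conditional expected utility under $\tilde\sigma$, and $p$ cannot increase it by deviating.

These are the counterfactually optimal value functions of [5], aggregated over infosets. The **counterfactual values** are $g^\sigma(I)=q^\sigma(I)V^\sigma(I)$. We set $\pi(I)=\max_\sigma q^\sigma(I)$ and define the **regret constant**
$$K=\sum_{J}\pi(J)\sqrt{|\mathcal A(J)|}+\sum_{I\in\mathcal L}\pi(I)\ \ge 1,$$
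where $J$ ranges over the trunk infosets whose owner acts. In poker with a fixed public tree, $K$ stays bounded as the number of private hands grows, while $W$ does not.

**Lemma 2.2 (Properties of exact values).** *Let $V$ be exact.*

1. *The average $\bar\sigma$ of any $\sigma^1,\dots,\sigma^T$ satisfies $2\,\mathrm{expl}(\bar\sigma)\le\max_{r\in\mathcal R}\frac1T\sum_t\langle r-r^{\sigma^t},g^{\sigma^t}\rangle$.*
2. *For all $\sigma,\tau$, we have $\langle g^\sigma-g^\tau,r^\sigma-r^\tau\rangle\le0$.*
3. *For all $\sigma,\tau$, we have $2|\mathrm{expl}(\sigma)-\mathrm{expl}(\tau)|\le\sum_{I\in\mathcal L}\pi(I)|r^\sigma(I)-r^\tau(I)|$.*

**Depth-limited CFR** (DL-CFR) starts from the uniform strategy. In iteration $t$, it obtains leaf counterfactual values $Y^t$ from a value function. It backs them up to values $Y^t(J,a)$ and $Y^t(J)$ and applies regret matching at every $J$. It returns the average strategy. For arbitrary real vectors $Y^t$, the CFR analysis [6, 7] gives
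$$\max_{r\in\mathcal R}\sum_t\langle r-r^{\sigma^t},Y^t\rangle\le\sum_J\Big(\sum_t\sum_{a\in\mathcal A(J)}\big(Y^t(J,a)-Y^t(J)\big)^2\Big)^{1/2}.\tag{2.1}$$

## 3. Validating a Value Function

**Definition 3.1 (Validation scheme).** A **scheme** for $\mathcal T$ assigns to every game $G$ with trunk $\mathcal T$ an exact value function $V_G$ and a distribution $D_G$ over trunk strategies.

The **error** of a value function $\hat V$ is $e^\sigma(I)=\hat V^\sigma(I)-V_G^\sigma(I)$ when $q^\sigma(I)>0$, and $0$ otherwise. Its **losses** are
$$L_{\rm avg}=\Big(\mathbb E_{\sigma\sim D_G}\tfrac1W\|e^\sigma\|_2^2\Big)^{1/2}\ \le\ L_{\max}=\Big(\mathbb E_{\sigma\sim D_G}\|e^\sigma\|_\infty^2\Big)^{1/2}.$$

Both validation distributions of [5] fit this definition. Our lower bounds make $L_{\max}$ small. They therefore also make the mean absolute, $\ell_\infty$ and Huber losses small, whether these are measured on values or on counterfactual values.

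**Definition 3.2 (Certification).** A **solver** is a possibly randomized map from $(\mathcal T,\hat V)$ to trunk strategies. A scheme and a solver **certify $\gamma$ from $\epsilon$** if, for every $G$ and every $\hat V$ with $L_{\max}\le\epsilon$, the output has exploitability at most $\gamma$ with probability at least $3/4$. We write $\Gamma(\mathcal T,\epsilon)$ for the infimum of such $\gamma$ over all schemes and solvers.

The solver may inspect all of $\hat V$. It is not shown $G$ or $D_G$, since either could reveal an equilibrium without any use of $\hat V$. All our lower bounds have the following form.

**Definition 3.3 (Ambiguity).** A value function is **$(\epsilon,\gamma)$-ambiguous** for a scheme if there are two games such that $L_{\max}\le\epsilon$ in both, and every trunk strategy has exploitability at least $\gamma$ in one of them.

A solver's output has the same distribution in the two games. In one of them, its exploitability is thus at least $\gamma$ with probability at least $1/2$. Hence, **if every scheme admits an $(\epsilon,\gamma)$-ambiguous value function, then $\Gamma(\mathcal T,\epsilon)\ge\gamma$.**

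**Remark 3.4 (Validating on the network's own queries).** For each player and each $r\in\mathcal R$, we have $\sum_{I\in\mathcal L_p}r(I)q^\sigma(I)=1$. Lemma 2.2 and (2.1) therefore give the familiar bound
$$\mathrm{expl}(\bar\sigma)\le K/\sqrt T+\tfrac2T\textstyle\sum_t\|e^{\sigma^t}\|_\infty$$
for DL-CFR run with $\hat V$. The slope is $2$, but the strategies $\sigma^t$ depend on $\hat V$. New subgames must then be solved for every tested network.

## 4. Theory

Table 1 summarizes the results. We first describe the trunk used for the lower bounds (Section 4.1). We then treat arbitrary value functions (Sections 4.2 and 4.3) and consistent ones (Section 4.4).

| Validation ranges depend on | Value function | Certifiable exploitability |
|---|---|---|
| the trunk | arbitrary | $\Omega(1)$, even for $\epsilon=e^{-\Omega(W)}$ |
| the game | arbitrary | $\Theta(\sqrt W\epsilon)$ for $\epsilon\le1/(\sqrt W\ln W)$ |
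| the game | consistent | $\Theta(\sqrt\epsilon)$ for $W\ge C\epsilon^{-3}$ |
| the game and the network | arbitrary | $O(\epsilon)$ |

*Table 1. Upper bounds hold for all trunks with bounded $K$. Lower bounds hold for the trunks $\mathcal T_n$ with large $n$.*

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

### 4.1. A Trunk with One Hidden Choice

In the trunk $\mathcal T_n$, chance deals player 1 one of $2n$ cards uniformly at random. Player 1 then chooses $b\in\{-1,1\}$, and player 2 observes nothing. The leaves form one public state. We have $W=4n+1$ and $K=3+\sqrt2$, and all leaf infosets are always counterfactually reachable.

A trunk strategy is a pair $\sigma=(x,y)\in[-1,1]^n\times[-1,1]^n$. It lists the expectation of $b$ on the first $n$ and the last $n$ cards.

Below the trunk, player 2 makes a single move. We identify a move with an affine function
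$$\ell(x,y)=\beta_0+\tfrac1n\langle\beta,(x,y)\rangle .$$
It pays player 1 the amount $\beta_0+2b\beta_i$ on card $i$, so its expected payoff is $\ell(\sigma)$. Its largest absolute payoff is the norm $\|\ell\|=|\beta_0|+2\|\beta\|_\infty$.

If $f$ is the minimum of the available functions, then $\mathrm{expl}(\sigma)=\frac12(\max f-f(\sigma))$. An exact value function reports the payoffs of a possibly mixed best response $\ell$, together with $-\ell(\sigma)$ for player 2. The reports for $\ell$ and $\ell'$ differ by at most $\|\ell-\ell'\|$ in every entry.

**Lemma 4.1 (Smooth concave functions as games).** *Let $f:\mathbb R^{2n}\to\mathbb R$ be concave with Lipschitz gradient. Suppose that its tangent planes $\ell_{f,\sigma}$ have norm at most $1$ for $\sigma\in[-1,1]^{2n}$. For every $\theta>0$, there is a finite game in which each $\sigma$ guarantees a payoff in $[f(\sigma),f(\sigma)+\theta]$, and each best response $\ell$ to $\sigma$ satisfies $\|\ell-\ell_{f,\sigma}\|\le\theta$.*

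For $a\in[-1,1]^n$, we set
$$z_a=\tfrac1n\langle a,x\rangle,\qquad s_\pm=\tfrac1{10}\Big(2\pm\tfrac1n\textstyle\sum_iy_i\Big)\in[0.1,0.3].$$
For a scale $\rho\in(0,1]$, let $G_a^\pm$ be the game with the two moves $\frac\rho2z_a$ and $\frac\rho2s_\pm$.

If $\|a\|_1\ge3n/8$, its value is $0.15\rho$. Every $y$ has $s_+\le0.2$ or $s_-\le0.2$. So whenever $\|a\|_1,\|a'\|_1\ge3n/8$,
$$\text{every }\sigma\text{ has exploitability at least }\rho/40\text{ in }G_a^+\text{ or in }G_{a'}^-.\tag{4.1}$$

The sign affects the values only when $z_a\ge0.1$. Ranges chosen without knowledge of $a$ rarely satisfy this.

**Proposition 4.2 (Game-independent validation).** *If a scheme for $\mathcal T_n$ uses the same $D$ in all games, it admits a $(2e^{-n/400},1/40)$-ambiguous value function.*

*Proof.* Take $\rho=1$. By Hoeffding's inequality and averaging, some $a\in\{-1,1\}^n$ has $D(z_a\ge0.1)\le e^{-n/200}$. Outside this event, the exact values of $G_a^+$ and $G_a^-$ coincide. Take $\hat V=V_{G_a^+}$ and apply (4.1). ∎

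### 4.2. Lower Bounds for Game-Dependent Validation

A scheme that knows $a$ can concentrate on ranges with large $z_a$. However, any such range reveals which game it was chosen for, even among games whose vectors $a$ are nearly identical. A value function can therefore give a different answer in each game's test.

To make this precise, fix an integer $M\ge1$ and let
$$c_j=\frac12\Big(1-\frac{j(j+1)}{M(M+1)}\Big).$$
Draw $j$ uniformly from $\{-M,\dots,M\}$. Let $j'$ be $j+1$ with probability $c_j$, let it be $j-1$ with probability $c_{j-1}$, and let it be $j$ otherwise. An **$M$-pair** in $\mathbb R^m$ is a pair $(a,a')$ whose coordinates are independent copies of $(j/M,j'/M)$.

**Lemma 4.3 (Tracing a range to its game).** *An $M$-pair in $\mathbb R^m$ has the following properties.*

1. *The pairs $(a,a')$ and $(a',a)$ have the same law. Moreover, $\|a-a'\|_\infty\le1/M$ and $\mathbb E[a'\mid a]=(1-\lambda)a$, where $\lambda=1/(M(M+1))$.*
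2. *$\Pr[\|a\|_1<3m/8]\le e^{-m/32}$.*

*Now condition on $a$ and fix any $x\in[-1,1]^m$. Write $z=\langle a,x\rangle/m$ and $z'=\langle a',x\rangle/m$.*

3. *If $|z|\ge\eta\ge1/M$, then $\Pr[|z'|\ge|z|]\le\exp(-\eta^2m/(8M^2))$.*
4. *$\mathbb E(z-z')^2\le M^{-4}+1/(mM^2)$.*

**Theorem 1 (Small errors, large exploitability).** *Let $n\ge128$ and $M\ge20$ be integers, and let $\rho\in(0,1]$. For every scheme for $\mathcal T_n$, there are two games and one value function such that:*

1. *in both games, $\|e^\sigma\|_\infty\le2\rho$ for all $\sigma$, and*
$$\Pr_{\sigma\sim D_G}\big[\|e^\sigma\|_\infty>\rho/M\big]\le4\exp\big(-n/(3200M^2)\big);$$
2. *every trunk strategy has exploitability at least $\rho/40$ in one of the games.*

*Proof.* Draw an $M$-pair in $\mathbb R^n$, and let $G=G_a^+$ and $G'=G_{a'}^-$. Define $\hat V^\sigma=V_G^\sigma$ when $|z_a|>|z_{a'}|$, and $\hat V^\sigma=V_{G'}^\sigma$ otherwise. All values lie in $[-\rho,\rho]$, so all errors are at most $2\rho$.

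Suppose that $|z_a|<1/20$ or $|z_{a'}|<1/20$. Then both numbers are below $0.1$, and the first move is the unique best response in both games. The two exact value vectors then differ by at most $\frac\rho2\|z_a-z_{a'}\|\le\rho/M$.

Consequently, the error exceeds $\rho/M$ only on the set
$$F=\{|z_{a'}|\ge|z_a|\ge1/20\}\ \text{ in }G,\qquad F'=\{|z_a|\ge|z_{a'}|\ge1/20\}\ \text{ in }G'.$$

The distribution $D_G$ depends only on $a$. We may thus draw $a$, then $\sigma\sim D_G$, and only then $a'$. Lemma 4.3(3) gives $\mathbb E\,D_G(F)\le\delta:=\exp(-n/(3200M^2))$. By exchangeability, also $\mathbb E\,D_{G'}(F')\le\delta$.

By Markov's inequality, each of these two masses exceeds $4\delta$ with probability at most $1/4$. The hypothesis of (4.1) fails with probability at most $2e^{-4}$. Some pair avoids all of these events. ∎

For $\rho=1$ and fixed $M$, a sample of $e^{o(n)}$ validation ranges will typically show no error above $1/M$. Taking $M=\lfloor\sqrt{n/(3200\ln n)}\rfloor$ instead gives $L_{\max}=O(\rho\sqrt{\ln n/n})$.

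The logarithm appears because a single test must identify the game with failure probability about $1/n$. To remove it, we hide the sign behind about $\log\log n$ successive tests. Later tests are more reliable and require larger perturbations. The value function pays for these only where the earlier tests have failed.

**Theorem 2 (The slope is at least of order $\sqrt W$).** *Let $n$ be sufficiently large and $0<\rho\le1/(32\ln n)$. Every scheme for $\mathcal T_n$ admits a $(C\rho/\sqrt n,\ \rho/25)$-ambiguous value function.*

### 4.3. Matching the Lower Bound

DL-CFR does not attain this slope, or any other.

**Example 4.4 (No positive loss certifies DL-CFR).** In the trunk, player 1 secretly plays Left with probability $p$ and Right otherwise. Player 2 then chooses between the payoff vectors $(1,0)$ and $(0,\frac13)$. The guaranteed payoff is $\min\{p,(1-p)/3\}$, and the game value is $1/4$.

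Fix any scheme. Let $\hat V$ be exact, except that it lowers the value of Left by a small $\theta>0$. DL-CFR plays $p=\frac12$, then $p=0$, and then
$$p_\theta=1-\frac{1+3\theta}{6(1-\theta)}>\frac45 .$$
This expression is strictly monotone in $\theta$. So there are arbitrarily small $\theta$ for which $p_\theta$ is not an atom of $D_G$.

For such a $\theta$, redefine $\hat V$ to be zero at $p_\theta$. The loss is still $L_{\max}=\theta$. However, the regrets stop changing, and DL-CFR stays at $p_\theta$ forever. After any $T\ge100$ iterations, its exploitability exceeds $1/12$.

The remedy is to make the solver's trajectory statistically insensitive to small errors. **Noisy DL-CFR** is DL-CFR with the leaf values
$$Y^t(I)=q^{\sigma^t}(I)\big(\hat V^{\sigma^t}(I)+\xi^t(I)\big),$$
where the $\xi^t(I)$ are independent standard Gaussians.

**Theorem 3 (Noisy DL-CFR).** *Fix any trunk, $\epsilon>0$ and $\alpha\in(0,1)$. Let $T=\max\{1,\lfloor\alpha^2/(W\epsilon^2)\rfloor\}$. Let $D_G$ be the law of a uniformly chosen iterate in $T$ iterations of noisy DL-CFR with an exact $V_G$. If $\hat V$ has $L_{\rm avg}\le\epsilon$, then $T$ iterations of noisy DL-CFR with $\hat V$ give*
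$$\mathrm{expl}(\bar\sigma)\le4K\sqrt W\epsilon/\alpha^2$$
*with probability at least $1-\alpha$.*

We now take $\alpha=1/4$ and choose $\rho$ appropriately in Theorems 1 and 2. (In Theorem 2, we may assume $C\ge32$.)

**Corollary 4.5 (The optimal slope).** *For sufficiently large $n$ and every $\epsilon>0$,*
$$c\min\big\{1,\ \epsilon\sqrt{W/\ln W}\big\}\le\Gamma(\mathcal T_n,\epsilon)\le320\sqrt W\epsilon .$$
*If $\epsilon\le1/(\sqrt W\ln W)$, then $\Gamma(\mathcal T_n,\epsilon)=\Theta(\sqrt W\epsilon)$.*

Thus, on these trunks, the mean squared error needed to certify a target $\gamma\le c/\ln W$ is $\Theta(\gamma^2/W)$. The upper bound uses only $L_{\rm avg}$, while the lower bounds control $L_{\max}$. Measuring the worst output instead of the average one therefore gains only a constant factor.

### 4.4. Consistent Value Functions

The value function in Theorem 1 is pieced together from two games. One could try to exclude this by design. We call $\hat V$ **consistent** if it is exact for some game with the same trunk. Examples arise from exactly solving an abstraction of the bottom of the game, or a portfolio game [5, 8]. We define $\Gamma_{\rm con}$ like $\Gamma$, but with only consistent $\hat V$ allowed.

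**Theorem 4 (Consistency gives a square root).**

1. *For every trunk and $\epsilon\in(0,1]$, we have $\Gamma_{\rm con}(\mathcal T,\epsilon)\le3K\sqrt\epsilon$. A deterministic solver and $\lceil\epsilon^{-2}\rceil$ validation ranges suffice.*
2. *For all sufficiently small $\epsilon$ and all $n\ge C\epsilon^{-3}$, we have $\Gamma_{\rm con}(\mathcal T_n,\epsilon)\ge c\sqrt\epsilon$.*

For the upper bound, Lemma 2.2(2) keeps gradient ascent with $\hat V$ close to gradient ascent with exact values. For the lower bound, each game has a narrow ridge of slope about $\sqrt\epsilon$. Two ridges at an angle of about $\sqrt\epsilon$ are replaced by the plane that contains them. In high dimension, this changes the tested values by only $O(\epsilon)$.

## 5. Discussion

### 5.1. Related Work

The closest work is [5], which supplies the framework, the question and the experimental evidence. The guarantees for CFR-D [4], DeepStack [1], ReBeL [2] and Student of Games [3] assume accuracy on the solver's actual queries, as in Remark 3.4. They do not bound exploitability by a loss measured elsewhere.

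A second line of work concerns distribution shift. Compounding errors are well known in imitation learning [9], where noise injection is an established remedy [10]. The change of measure in Theorem 3 follows trajectory-level analyses of behavior cloning [11] and diffusion sampling [12].

A third line concerns privacy and replicability. Lemma 4.3 is a discrete tracing argument in the style of Dwork et al. [13], built from an exchangeable pair with linear drift as in Stein's method. Related dimension costs occur in replicable estimation [14]. Ahn et al. [15] bound the distance between two optimization runs with inexact gradients, and Theorem 4 uses a similar trade-off between accuracy and drift. Their gradient errors are controlled at every query. Ours are controlled only under $D_G$, and our lower bounds concern the quality of the output.

Finally, hiding one affine piece behind another goes back to Nemirovski [16]. Smoothed versions of such constructions appear in [17].

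### 5.2. Conclusion

On trunks with bounded $K$, a network-independent validation distribution can certify exploitability linearly in the root-mean-square error. The best worst-case slope is $\Theta(\sqrt W)$, and DL-CFR attains it once noise is added. The dependence on width can be avoided by validating each network on its own queries, or by enforcing consistency and accepting a square root.

These are worst-case statements with large constants. They do not contradict the measurements in [5], and they do not predict which errors training produces. We leave open the best dependence on $K$, the remaining $\sqrt{\ln W}$ gap for larger $\epsilon$, and the exact rate for consistent value functions when $W\ll\epsilon^{-3}$.

## Appendix A. Proofs

### Proof of Lemma 2.2

Let $\tilde\tau_p$ be a full strategy of $p$ with leaf reach probabilities $r_p$. Summing over $\mathcal L_p$ and using exactness gives
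$$u_p(\tilde\tau_p,\tilde\sigma_{-p})\le\langle r_p,g_p^\sigma\rangle,\tag{A.1}$$
with equality for $\tilde\tau_p=\tilde\sigma_p$. Since the game is zero-sum, $\langle r^\sigma,g^\sigma\rangle=0$.

(1) Average (A.1) over $\sigma^1,\dots,\sigma^T$, maximize over $\tilde\tau_p$, and sum over $p$. The left side becomes twice the exploitability of the average of the extensions. That average extends $\bar\sigma$.

(2) By (A.1), $\langle r^\tau,g^\sigma\rangle\ge u_1(\tilde\tau_1,\tilde\sigma_2)-u_1(\tilde\sigma_1,\tilde\tau_2)$. Adding the same inequality with $\sigma$ and $\tau$ exchanged gives $\langle r^\tau,g^\sigma\rangle+\langle r^\sigma,g^\tau\rangle\ge0$, which is the claim.

(3) Fix $p$'s strategy below the trunk and the opponent's full strategy. Then $p$'s utility is linear in $r_p$, and the coefficient of $r_p(I)$ is at most $\pi(I)$ in absolute value. Minimizing over the opponent and maximizing over $p$'s continuation preserves this Lipschitz bound. Now sum over $p$. ∎

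### Proof of Lemma 4.1

Let $\Lambda$ be a Lipschitz constant of $\nabla f$. As moves, take the tangent planes at the points of a finite Euclidean $\delta$-net of the cube. If $\ell_{f,\tau}$ is a best response to $\sigma$, then
$$0\le\ell_{f,\tau}(\sigma)-f(\sigma)\le\Lambda\delta^2/2 .$$
The standard inequality $\|\nabla f(\tau)-\nabla f(\sigma)\|_2^2\le2\Lambda(\ell_{f,\tau}(\sigma)-f(\sigma))$ bounds the difference of the gradients by $\Lambda\delta$. Both claims follow for small $\delta$, and they extend to mixtures by convexity. ∎

### Proof of Lemma 4.3

We have $c_j\in[0,\frac12]$ for $-M-1\le j\le M$, and $c_M=c_{-M-1}=0$. So the transition is well defined. Its matrix is symmetric, which gives exchangeability. Also $c_j-c_{j-1}=-\lambda j$. This proves (1).

Part (2) follows from Hoeffding's inequality, since $\mathbb E|a_i|=(M+1)/(2M+1)>\frac12$.

Given $a$, the difference $z'-z$ has mean $-\lambda z$. It is a sum of $m$ independent terms, each bounded by $1/(Mm)$ in absolute value. This gives (4).

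For (3), assume $z\ge\eta$, replacing $x$ by $-x$ if necessary. Then $z'\ge z-1/M\ge0$. By Hoeffding's inequality,
$$\Pr[|z'|\ge|z|]=\Pr[z'\ge z]\le\exp\big(-\lambda^2z^2M^2m/2\big)\le\exp\big(-\eta^2m/(8M^2)\big).\qquad∎$$

### Proof of Theorem 2

**The games.** Let $k$ be the least integer with $2^k\ge2\ln n$, so that $2^k<4\ln n$. For $1\le j\le k$, set
$$n_j=\lfloor n2^{-j}\rfloor,\qquad M_j=\lfloor\sqrt n\,2^{-2j-9}\rfloor,\qquad\eta_j=2^{-j-7},\qquad\mu=2^{-k-4}.$$
For large $n$ and all $j\le k$,
$$n_j\ge n2^{-j-1},\qquad \frac1{M_j}\le\eta_j,\qquad \frac1{M_j}=O\Big(\frac{4^j}{\sqrt n}\Big),\qquad\frac{\eta_j^2n_j}{8M_j^2}\ge2^j.$$

Choose disjoint blocks $B_j$ of size $n_j$ among the first $n$ cards. On each block, draw an independent $M_j$-pair. Let
$$z_j=\frac1{n_j}\sum_{i\in B_j}a_ix_i,\qquad\ell_j=z_j-2^{-j-3},\qquad\ell_{k+1}=s_+ .$$
For $w$ in the probability simplex on $\{1,\dots,k+1\}$, let
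$$\ell_w=\sum_jw_j\ell_j+\frac\mu2\|w\|_2^2 .$$
Primed objects are defined in the same way from $a'$ and $s_-$. The norms of all $\ell_j$ and $\ell_w$ are at most $2^{k+3}\le1/\rho$. For $j\le k$, we also have $\|\ell_j-\ell_j'\|\le2^{j+2}/M_j=O(8^j/\sqrt n)$.

Let $f=\rho\min_w\ell_w$. The minimizer $w(\sigma)$ is the Euclidean projection of $-(\ell_j(\sigma))_j/\mu$ onto the simplex. Hence $f$ is concave with Lipschitz gradient, and its tangent plane at $\sigma$ is $\rho\ell_{w(\sigma)}$.

Let $G$ and $G'$ be the games that Lemma 4.1 gives for $f$ and $f'$, with $\theta=\rho/n$. We fix one such game for each function. Thus $G$ depends only on $a$, and $G'$ only on $a'$.

**No strategy is good in both games.** With probability $1-o(1)$, both $a$ and $a'$ have $\ell_1$-norm at least $3n_j/8$ on every block. Since $\frac38-\frac1{16}>0.3$, both game values are then at least $0.3\rho$.

On the other hand, $f\le\rho(s_++\mu/2)$ and $f'\le\rho(s_-+\mu/2)$. Every strategy thus has exploitability at least $\frac\rho2(0.1-\frac\mu2-\frac1n)\ge\rho/25$ in one of the games.

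**The value function.** Take a Hahn decomposition of $D_G-D_{G'}$. Let $\hat V=V_G$ on its positive set and $\hat V=V_{G'}$ elsewhere. Let $\omega$ be the minimum of the two measures. In both games,
$$L_{\max}^2\le\int\|V_G^\sigma-V_{G'}^\sigma\|_\infty^2\,d\omega\le\rho^2\int\big(\Delta+2/n\big)^2d\omega,\qquad\Delta:=\|\ell_{w(\sigma)}-\ell'_{w'(\sigma)}\|.$$
By Markov's inequality, it suffices to prove that $\mathbb E\int\Delta^2d\omega=O(1/n)$.

**Later pieces are rarely active under $\omega$.** Let $E_j=\{\sigma:\min(|z_j|,|z_j'|)\ge\eta_j\}$. Then
$$\omega(E_j)\le D_G\big(|z_j'|\ge|z_j|\ge\eta_j\big)+D_{G'}\big(|z_j|\ge|z_j'|\ge\eta_j\big).$$
As in Theorem 1, Lemma 4.3(3) gives $\mathbb E\,\omega(E_j)\le2e^{-2^j}$. Note also that $|z_j|\ge2\eta_j$ implies $\sigma\in E_j$.

If $w_{j+1}(\sigma)>0$, the optimality conditions give $\ell_{j+1}(\sigma)\le\ell_j(\sigma)+\mu$. There are two cases.

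- For $j<k$, this yields $z_j-z_{j+1}\ge2^{-j-4}-\mu\ge4\eta_j$. Hence $\sigma\in E_j\cup E_{j+1}$.
- For $j=k$, it yields $z_k\ge0.1$. Hence $\sigma\in E_k$.

The same implications hold for $w'$. In particular,
$$\mathbb E\int w_j\,d\omega\le4e^{-2^{j-1}}\qquad(1\le j\le k),\tag{A.2}$$
where the case $j=1$ is trivial.

**Bounding the loss.** We always have $\Delta\le2^{k+4}$. The set $E_k$ therefore contributes $O(4^k/n^2)=o(1/n)$ in expectation.

Outside $E_k$, we have $w_{k+1}=w'_{k+1}=0$. Both minimizers are then projections onto the simplex on $\{1,\dots,k\}$, so $\|w-w'\|_2\le\|z-z'\|_2/\mu$. It follows that
$$\Delta\le\sum_{j\le k}w_j\|\ell_j-\ell_j'\|+\|\ell'_w-\ell'_{w'}\|\le O\Big(\sum_{j\le k}w_j\frac{8^j}{\sqrt n}\Big)+O\big(4^k\sqrt k\big)\|z-z'\|_2 .$$

By Jensen's inequality and (A.2), the square of the first term contributes
$$O(1/n)\sum_{j\ge1}64^je^{-2^{j-1}}=O(1/n).$$
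For the second term, $\omega\le D_G$ and Lemma 4.3(4) give $\mathbb E\int\|z-z'\|_2^2\,d\omega=O(256^k/n^2)$. Its square thus contributes $(\ln n)^{O(1)}/n^2=o(1/n)$. ∎

### Proof of Theorem 3

If $W\epsilon^2>\alpha^2$, the claimed bound exceeds $1$. We may therefore assume $\alpha^2/(2W\epsilon^2)\le T\le\alpha^2/(W\epsilon^2)$.

**The run with exact values.** Each of $Y^t(J,a)$ and $Y^t(J)$ is a weighted sum of the numbers $V_G^{\sigma^t}(I)+\xi^t(I)$. The weights are non-negative, are determined by earlier iterations, and sum to $q^{\sigma^t}(J)\le\pi(J)$. Each sum thus has second moment at most $2\pi(J)^2$, and their difference has second moment at most $8\pi(J)^2$.

By Jensen's inequality, the expectation of (2.1) is at most $\sqrt{8T}\sum_J\pi(J)\sqrt{|\mathcal A(J)|}$.

Write $N^t=Y^t-g^{\sigma^t}$ for the noise. Replacing $Y^t$ by $g^{\sigma^t}$ increases the left side of (2.1) by at most
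$$\sum_{I\in\mathcal L}\Big|\sum_tN^t(I)\Big|+\sum_t\langle r^{\sigma^t},N^t\rangle .$$
The $N^t(I)$ are martingale differences with variance at most $\pi(I)^2$. So the first term has expectation at most $\sqrt T\sum_I\pi(I)$, and the second has expectation zero.

Lemma 2.2(1) now gives $\mathbb E\,\mathrm{expl}(\bar\sigma)\le K\sqrt{2/T}\le2K\sqrt W\epsilon/\alpha$. By Markov's inequality, the claimed bound fails in this run with probability at most $\alpha/2$.

**The run with $\hat V$.** Let $\mathbb P$ and $\hat{\mathbb P}$ be the laws of $(Y^1,\dots,Y^T)$ under $V_G$ and $\hat V$. In both runs, $\sigma^t$ is the same function of $Y^1,\dots,Y^{t-1}$.

Given this past, the coordinates with $q^{\sigma^t}(I)=0$ vanish in both runs. The others are independent Gaussians with the same variances in both runs, and their means differ by $e^{\sigma^t}(I)$ standard deviations. The chain rule gives
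$$\mathrm{KL}(\mathbb P\,\|\,\hat{\mathbb P})=\tfrac12\sum_t\mathbb E_{\mathbb P}\|e^{\sigma^t}\|_2^2=\tfrac12TWL_{\rm avg}^2\le\alpha^2/2 .$$
By Pinsker's inequality, the total variation distance is at most $\alpha/2$. The failure probability under $\hat{\mathbb P}$ is therefore at most $\alpha$. ∎

### Proof of Theorem 4(1)

Fix one trunk strategy for each range, so that counterfactual values become functions $g(r)$ and $\hat g(r)$ on $\mathcal R$. Use the norm $\|r\|_\pi^2=\sum_I\pi(I)r(I)^2$, and let $\Pi$ be the corresponding projection onto $\mathcal R$. The diameter of $\mathcal R$ is at most $\sqrt K$. So are $\|g/\pi\|_\pi$ and $\|\hat g/\pi\|_\pi$, where the division is coordinatewise.

Let $T=\lceil\epsilon^{-2}\rceil$ and $\eta=1/(T\sqrt\epsilon)$, so that $\eta^2T\le\epsilon$. From a fixed common starting point, define
$$r^{t+1}=\Pi\big(r^t+\eta g(r^t)/\pi\big),\qquad\hat r^{t+1}=\Pi\big(\hat r^t+\eta\hat g(\hat r^t)/\pi\big).$$
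Let $D_G$ be uniform on $r^1,\dots,r^T$. The solver returns a strategy whose range is the average of $\hat r^1,\dots,\hat r^T$.

Projected gradient ascent has regret at most $K/(2\eta)+\eta TK/2\le TK\sqrt\epsilon$. By Lemma 2.2(1), the average of the $r^t$ has exploitability at most $K\sqrt\epsilon/2$.

Let $d_t=\|r^t-\hat r^t\|_\pi$, and let $e^t$ be the error at $r^t$. Since $\hat V$ is consistent, Lemma 2.2(2) applies to $\hat g$. Hence
$$\langle g(r^t)-\hat g(\hat r^t),r^t-\hat r^t\rangle\le\langle g(r^t)-\hat g(r^t),r^t-\hat r^t\rangle\le\sqrt K\|e^t\|_\infty d_t .$$
Projections are non-expansive, so
$$d_{t+1}^2\le d_t^2+2\eta\sqrt K\|e^t\|_\infty d_t+4\eta^2K .$$

We have $\sum_t\|e^t\|_\infty\le T\epsilon$. Thus $d=\max_td_t$ satisfies $d^2\le2\sqrt{K\epsilon}\,d+4K\epsilon$, which gives $d\le4\sqrt{K\epsilon}$. By Lemma 2.2(3) and the Cauchy–Schwarz inequality, the exploitabilities of the two averages differ by at most $\sqrt Kd/2\le2K\sqrt\epsilon$. ∎

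### Proof of Theorem 4(2)

Let $M$ be sufficiently large and $n\ge M^6$. We construct a consistent $(C/M^2,c/M)$-ambiguous value function. The claim then follows by taking $M=\lceil\sqrt{C/\epsilon}\,\rceil$.

**Geometry.** Draw an $M$-pair in $\mathbb R^n$ and put $d=M(a'-a)$. Direct calculation gives
$$\mathbb Ea_i^2>\tfrac13,\qquad\mathbb Ed_i^2=\tfrac23,\qquad\mathbb Ea_id_i=-\tfrac1{3M}.$$
By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ we have
$$\|a\|_2^2\ge n/4,\qquad\|d\|_2^2\ge n/2,\qquad|\langle a,d\rangle|\le n/4,$$
and the same with $a$ and $a'$ exchanged. Call this event $\mathcal E$.

Let $Q$, $Q'$ and $\hat Q$ be the orthogonal projections onto $a^\perp$, $a'^\perp$ and $\{a,a'\}^\perp$. Put $h=Qd=MQa'$. On $\mathcal E$, the matrix $Q$ has operator norm at most $5$ on both $\ell_1$ and $\ell_\infty$. Moreover,
$$\|h\|_2^2\ge n/4,\qquad\|h\|_\infty\le5,\qquad\|h\|_1\ge n/20 .$$
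Since $Q-\hat Q=hh^\top/\|h\|_2^2$, every vector $v$ satisfies
$$\|(Q-\hat Q)v\|_\infty\le20|\langle h,v\rangle|/n.\tag{A.3}$$
In particular, $\hat Q$ has norm $O(1)$ on $\ell_\infty$. The symmetric statements hold for $Q'$.

**The games.** Let $\kappa=1/(200M)$, $\mu=\kappa/8$ and $\varphi(t)=\sqrt{\mu^2+t^2}-\mu$. This function is convex, with $\varphi(t)\ge|t|-\mu$, $|\varphi'|\le1$ and $\varphi''\le1/\mu$. Define
$$f(x)=\frac\kappa n\langle a,x\rangle-\frac1n\sum_i\varphi\big((Qx)_i\big).$$
Define $f'$ in the same way from $(a',Q')$, and $\hat f$ from $(\frac{a+a'}2,\hat Q)$. None of these functions depends on $y$. We have $n\nabla f=\kappa a-Q\varphi'(Qx)$, with $\varphi'$ applied coordinatewise.

The tangent plane of any smooth $\psi(x)$ at a point of the cube has norm at most
$$|\psi(x)|+3\|n\nabla\psi(x)\|_\infty.\tag{A.4}$$
On $\mathcal E$, Lemma 4.1 therefore applies to $c_0f$, $c_0f'$ and $c_0\hat f$ for an absolute $c_0>0$. With $\theta=1/n$, it gives games $G$, $G'$ and $\hat G$. We let $\hat V=V_{\hat G}$, which is consistent.

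The game $G$ is defined whenever $\|a\|_2^2\ge n/4$, and it depends only on $a$. For other $a$, let $G$ be any fixed game. We treat $G'$ in the same way.

**No strategy is good in both games.** Write $x=ta+Qx$. Applying $Q'$ gives
$$|t|\,\|Q'a\|_1\le\|Q'x\|_1+5\|Qx\|_1 .$$
On $\mathcal E$, we have $\|Q'a\|_1\ge n/(20M)$. Hence
$$|\langle a,x\rangle|\le|t|n\le100M\big(\|Qx\|_1+\|Q'x\|_1\big),$$
and the same bound holds for $a'$. By the choice of $\kappa$, this implies $f(x)+f'(x)\le2\mu$. So $\min\{f(x),f'(x)\}\le\kappa/8$ for every $x$.

However, $f(a)\ge\kappa/4$ and $f'(a')\ge\kappa/4$. Every strategy therefore has exploitability at least $\frac12(c_0\kappa/8-1/n)\ge c/M$ in $G$ or in $G'$.

**Bounding the loss.** Put $v=\varphi'(Qx)$. Then
$$\hat Q\varphi'(\hat Qx)-Qv=\hat Q\big(\varphi'(\hat Qx)-v\big)+(\hat Q-Q)v .$$
Combining this with (A.3), and applying (A.4) to $\psi=f-\hat f$, shows that on $\mathcal E$ the error in $G$ satisfies
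$$\|e^\sigma\|_\infty\le C\Big(\frac1{M^2}+\frac{M|\langle h,x\rangle|+|\langle h,v\rangle|}{n}\Big).$$

Now draw $a$, then $\sigma\sim D_G$, and only then $a'$. Before the last draw, $x$ and $v$ are fixed vectors in $[-1,1]^n$. For any such vector $\zeta$, the variable $\langle h,\zeta\rangle=M\langle a',Q\zeta\rangle$ has mean $M(1-\lambda)\langle a,Q\zeta\rangle=0$. Its variance is at most $\|Q\zeta\|_2^2\le n$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E}L_{\max}^2\big]=O\big(M^{-4}+M^2/n\big)=O(M^{-4}).$$

The same bound holds in $G'$ by exchangeability. By Markov's inequality, some pair in $\mathcal E$ has $L_{\max}=O(M^{-2})$ in both games. ∎
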